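# Time-Invariant First-Order Methods in Fixed Dimension: Memory One, Memory Two and the Optimal Acceleration Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-invariant first-order method updates a fixed number of vectors with constant scalar coefficients. On $L$-smooth, $\mu$-strongly convex functions, the Triple Momentum Method (TMM) is such a method, with one auxiliary vector and the rate $1-\sqrt q$, where $q=\mu/L$. This rate is optimal when the dimension may grow with the number of iterations. We instead fix the dimension $d$ and let $q\to0$. We ask for the largest $\Gamma$ such that time-invariant methods attain the rate $1-(\Gamma+o(1))\sqrt q$ on the whole class, from every initial state. The classical bounds are $1\le\Gamma\le2$.

The answer depends on the memory. With one auxiliary vector, $\Gamma=1$ in every dimension $d\ge2$. With two, an explicit method gives $\Gamma\ge1+e^{-Cd}$ in every dimension. With any finite number of auxiliary vectors, even one that depends on $q$, we prove $\Gamma\le1+Ce^{-c\sqrt d}$. Here $c,C>0$ are absolute constants.

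## 1 Introduction

Optimized first-order methods tend to have short recurrences. Vernimmen, Glineur, Goujaud and Taylor [16] formalize the *memory* of a method as the number of vectors that it stores besides the iterate. They show that TMM [14], which has memory one and constant coefficients, becomes exactly minimax optimal after a suitable initialization. Their criterion is the final distance relative to the initial gradient norm, and their result covers linear-span methods and the horizons $N\le d-1$.

This suggests that a time-invariant method has no use for a second auxiliary vector. However, the asymptotic rate of a method on a given problem concerns the horizons $N\gg d$. The lower bounds of [3, 16] do not apply there. For fixed $d$ and small $q$, no bound on general first-order methods can replace them, because cutting-plane methods have a rate $1-c/d$ that does not depend on $q$ [9]. We study time-invariant methods in this regime.

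Let $\mathcal F_{\mu,L}(\mathbb R^d)$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$. We normalize $L=1$ and $\mu=q$. A *time-invariant method with memory $m$* is a recurrence

$$
\xi_{k+1}=\mathbf A\xi_k+\mathbf B\,\nabla f(x_k),\qquad x_k=\mathbf C\xi_k,\qquad \xi_k\in(\mathbb R^d)^{m+1}, \tag{1}
$$

where $\mathbf A\in\mathbb R^{(m+1)\times(m+1)}$ and $\mathbf B,\mathbf C^\top\in\mathbb R^{m+1}$ may depend on $q$ and $d$. This is the model of [7], and it contains the general recurrences of [16] with constant coefficients. The *rate* of the method in dimension $d$ is

$$
r:=\sup_{f\in\mathcal F_{q,1}(\mathbb R^d)}\ \sup_{\xi_0}\ \limsup_{k\to\infty}\|x_k-x_\star\|^{1/k}.
$$

Let $r_{d,m}(q)$ be the infimum of $r$ over the methods with memory $m$, and let $r_{d,\infty}(q):=\inf_m r_{d,m}(q)$. The *acceleration constants* are

$$
\underline\Gamma_{d,m}:=\liminf_{q\to0}\frac{1-r_{d,m}(q)}{\sqrt q},\qquad
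\overline\Gamma_{d,m}:=\limsup_{q\to0}\frac{1-r_{d,m}(q)}{\sqrt q}.
$$

We make three contributions, collected in Table 1.

1. **Memory one (Section 3).** The constant of TMM is optimal among all memory-one methods in every dimension $d\ge2$. The main hard function is planar and self-similar. Its two coordinates take turns oscillating, and each restarts the other.

2. **Memory two (Section 4).** Pulling TMM towards an averaged extrapolation of its gradient steps improves its constant in every dimension, uniformly in $q\le1/4$. For each $d\ge2$ and all small $q$, this method is faster than every time-invariant method with memory one.

3. **Arbitrary memory (Section 5).** No finite memory improves the constant by more than $Ce^{-c\sqrt d}$. Thus, as $q\to0$, dimension $O(\log^2(1/\varepsilon))$ suffices to make the constant of TMM optimal within the factor $1+\varepsilon$.

| Memory | Dimension | Acceleration constant | Source |
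|---|---|---|---|
| $1$ | $d\ge2$ | $\underline\Gamma_{d,1}=\overline\Gamma_{d,1}=1$ | [14], Theorem 3.1 |
| $2$ | $d\ge1$ | $\underline\Gamma_{d,2}\ge1+e^{-Cd}$ | Theorem 4.1 |
| any | $d\ge1$ | $\overline\Gamma_{d,\infty}\le1+Ce^{-c\sqrt d}$ | Theorem 5.1 |

*Table 1: Time-invariant methods, with rates taken over all initial states.*

The lower bounds use the freedom in $\xi_0$, as is customary in control. They do not cover time-varying coefficients or a prescribed initialization. Memory one in dimension one remains open, and so does the gap between the exponents $d$ and $\sqrt d$.

Quadratic functions give $\overline\Gamma_{d,\infty}\le2$ [1, 13], which is, to our knowledge, the best earlier bound in this regime. TMM has the best rate certified by the integral quadratic constraints of [8, 11], but these certificates hold in all dimensions at once. Van Scoy and Lessard [15] improve the rate of TMM for twice continuously differentiable functions by linearizing at the minimizer. Theorem 4.1 needs no second derivative, and its prefactor is uniform over the class.

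Several tools come from earlier work. Planar cycles were used against the heavy-ball method in [5]. Pokutta and Stellato [10] use sums of planar spirals, and their duality with interpolation certificates, to find the exact rate of Nesterov's method. A related duality for Zames–Falb multipliers [17] appears in [6]. What we add is a bound on the number of spirals that depends neither on the method nor on $q$. The energy $V$ of Appendix A is of the type used for the heavy-ball equation in [2].

Technical proofs are deferred to the appendices. Throughout, $s:=\sqrt q$ and $\rho:=1-s$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Transfer functions and spirals

### 2.1 A change of variables

When $x_\star=0$, we write

$$
a_k:=\nabla f(x_k)-qx_k,\qquad b_k:=x_k-\nabla f(x_k).
$$

**Lemma 2.1 (interpolation, after [12]).**

(i) *Let $h\ge0$ be closed and convex, with $h(0)=0$. There is $f_h\in\mathcal F_{q,1}$, minimized at $0$, such that $\nabla f_h(x)=g$ if and only if $g-qx\in\partial h(x-g)$.*

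(ii) *Let $f\in\mathcal F_{q,1}$ be minimized at $0$. For any points $x_k$, there are numbers $H_k\in[0,\|x_k\|^2/(2q)]$ and $S_k\ge0$ such that $\langle a_j,b_k\rangle\le q(H_k+S_j)$ for all $j,k$, with equality for $j=k$.*

*Proof.* (i) Let $h_1$ be the Moreau envelope of $h$ with parameter one, and set $f_h(x):=\frac q2\|x\|^2+h_1((1-q)x)/(1-q)$. The claim follows because $\nabla h_1(a+b)=a$ if and only if $a\in\partial h(b)$.

(ii) Let $I_{kj}\ge0$ be the slack in the interpolation inequality of [12] between $x_k$ and $x_j$. Expanding gives $\langle a_j,b_k\rangle=(1-q)(I_{k\star}+I_{\star j}-I_{kj})$ [16, Appendix B.1]. Take $H_k:=(1-q)I_{k\star}/q$ and $S_j:=(1-q)I_{\star j}/q$, and note that $I_{k\star}\le f(x_k)-f(0)$. ∎

### 2.2 The transfer function

To the method (1) we associate the real rational functions

$$
\Pi(w):=-w\,\mathbf C(I-w\mathbf A)^{-1}\mathbf B,\qquad G(w):=\frac{1+\Pi(w)}{1+q\,\Pi(w)}.
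$$

When $w$ is read as the one-step delay, $-\Pi$ maps the gradients to the query points, and $-G$ maps $(a_k)$ to $(b_k)$.

**Lemma 2.2 (quadratics).** *If $r<1$, then $G$ is analytic on $|w|<1/r$ and takes no value in $(-\infty,0]$ there. Moreover, $G(0)=1$ and $G(1)=1/q$.*

*Proof.* It suffices to use one coordinate. If $G(w_0)$ is infinite or nonpositive, then $1+\nu\Pi(w_0)=0$ for some $\nu\in[q,1]$. For $f(x)=\nu x^2/2$ and $\xi_0=\mathbf B$, we have $\sum_kx_kw^k=-\Pi/(w(1+\nu\Pi))$. This function has a pole at $w_0$, so $|w_0|\ge1/r$.

For $f(x)=(x-1)^2/2$ and $\xi_0=0$, we have $\sum_k(x_k-1)w^k=-1/((1-w)(1+\Pi))$. This function has no pole at $1$, so $\Pi$ has one, and $G(1)=1/q$. Finally, $\Pi(0)=0$. ∎

### 2.3 Spirals

Assume $r<1$. We call $\lambda>r$ *admissible* if it is not the modulus of an eigenvalue of $\mathbf A$. For such a $\lambda$, a frequency $\theta\in[0,\pi]$ and a probability measure $\omega$ on $[0,\pi]$, define

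$$
\varphi_\lambda(\theta):=\pi-\arg G(e^{i\theta}/\lambda)\in(0,2\pi),\qquad
R_\omega(l):=\int\cos\bigl(l\theta+\varphi_\lambda(\theta)\bigr)\,d\omega(\theta).
$$

**Lemma 2.3 (excluded spirals, after [5, 10]).** *Let $\lambda$ be admissible, and let $\omega$ consist of $n\le d/2$ atoms. Then there are no $H,S\ge0$ such that*

$$
H+S=R_\omega(0),\qquad R_\omega(l)\le\lambda^lH+\lambda^{-l}S\quad\text{for all }l\in\mathbb Z. \tag{2}
$$

*Proof.* We work in $\mathbb C^n\subseteq\mathbb R^d$, with one coordinate per atom. For an atom $\theta$ of mass $\omega_\theta$, let $w:=e^{i\theta}/\lambda$. In this coordinate, set

$$
a_k:=w^{-k}\sqrt{\omega_\theta/|G(w)|},\qquad g_k:=\frac{a_k}{1+q\Pi(w)},\qquad \xi_k:=w(I-w\mathbf A)^{-1}\mathbf Bg_k.
$$

These sequences satisfy (1) with $g_k$ in place of the gradients. They give $g_k-qx_k=a_k$ and $b_k:=x_k-g_k=-G(w)a_k$. Hence $\langle a_j,b_k\rangle=\lambda^{j+k}R_\omega(k-j)$.

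Suppose that (2) holds, and let $h(y):=\max\{0,\sup_{j\ge0}(\langle a_j,y\rangle-\lambda^{2j}S)\}$. At $y=b_k$, the maximum is attained by $j=k$, so $a_k\in\partial h(b_k)$. By Lemma 2.1(i), $(\xi_k)$ is a run of the method on $f_h$. Since $a_0\neq0$, we have $x_0\ne0$. Then $\|x_k\|=\lambda^k\|x_0\|$ contradicts $\lambda>r$. ∎

## 3 Memory one: the constant of TMM is optimal in the plane

**Theorem 3.1 (memory one).** *For every $d\ge2$, $\underline\Gamma_{d,1}=\overline\Gamma_{d,1}=1$.*

As $q\to0$, an accelerated memory-one method approaches a damped oscillator, whose damping we normalize to $3$. In a V-shaped potential, the velocity of this oscillator decays only like $e^{-t}$. Its frequency grows without bound, however, and the discrete method eventually stops following it. The next lemma removes this obstacle by periodically restarting the oscillation, at a low frequency, in the other coordinate.

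For $\varepsilon>0$, let $J(x,u):=\varepsilon(u,x)$. This map acts on both positions and velocities in $\mathbb R^2$.

**Lemma 3.2 (planar hard function).** *Let $0<\eta<1/10$. There is $\beta\ge9$ with the following property. For every small $\varepsilon>0$, there are*

- *a finite convex function $h_\varepsilon\ge0$ on $\mathbb R^2$ with $h_\varepsilon\circ J=\varepsilon^2h_\varepsilon$,*
- *a compact set $\mathcal U\subset\mathbb R^4\setminus\{0\}$ and a time $T_{\max}$,*

*such that every solution of*

$$
X''+3X'+\beta X\in-\partial h_\varepsilon(X) \tag{3}
$$

*that starts with $(X,X')\in\mathcal U$ lies in the interior of $J\mathcal U$ at some time in $[(1-\eta)\log(1/\varepsilon),\,T_{\max}]$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.1.* TMM has the rate $\rho$ [14], so $\underline\Gamma_{d,1}\ge1$. Suppose that, for some $\Gamma>1$ and a sequence $q\to0$, there are memory-one methods with $r\le1-\Gamma s$.

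*The parameters.* The function $G$ has degree at most two. If its degree were smaller, Lemma 2.2 would give $1/q=G(1)\le2/(1-r)\le2/s$, which fails for small $q$. Hence $G=\mathsf N/\mathsf D$ has degree two, with

$$
\mathsf N(w)=1+n_1w+n_2w^2,\qquad \mathsf D(w)=(1-w+s\nu_1w)(1-w+s\nu_2w).
$$

By Lemma 2.2, $|n_1|\le2$, $|n_2|\le1$ and $\operatorname{Re}\nu_i\ge\Gamma$. The same lemma gives $\alpha:=\nu_1\nu_2=\mathsf N(1)\le4$. Let $\gamma:=\nu_1+\nu_2\in(2,8]$. Since $(\nu_1-\Gamma)(\nu_2-\Gamma)\ge0$,

$$
\alpha\ge\gamma\Gamma-\Gamma^2. \tag{4}
$$

*A cycle of length four bounds $\alpha$.* We have $-G(i)=\frac12(n_1-i(1-n_2))+o(1)$. Suppose that $\alpha$ tends to a limit larger than $2$ along a subsequence. Then $n_1>1-n_2\ge0$ in the limit, so $|\arg(-G(i))|<\pi/4$ for small $q$. For an admissible $\lambda$ close to $1$, the Dirac mass at $\pi/2$ then satisfies (2) with $H=S$. This contradicts Lemma 2.3, so $\limsup\alpha\le2$.

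*The planar function bounds $\gamma$.* Since $G$ has degree two, the system from $a$ to $b$ is minimal. After a linear change of state, it reads

$$
\mathsf D(w)X=-\alpha a,\qquad b=\mathsf N(w)X/\alpha,
$$

with the state $(X_{k-1},X_{k-2})$. Fix $\eta$ and a small $\varepsilon$ as in Lemma 3.2. Let $\tau:=\gamma s/3$ and $\beta_0:=9\alpha/\gamma^2\le9$. Run the method in a plane of $\mathbb R^d$, on $f_h$ with

$$
h:=\frac{\tau^2}{\alpha}\Bigl(h_\varepsilon+\frac{\beta-\beta_0}2\|\cdot\|^2\Bigr).
$$

With $X'_k:=(X_k-X_{k-1})/\tau$, the recurrence becomes

$$
\frac{X'_k-X'_{k-1}}\tau+3X'_{k-1}+\beta_0X_{k-2}+(\beta-\beta_0)b_k\in-\partial h_\varepsilon(b_k), \tag{5}
$$

where $b_k=X_k+O(\tau\|X'_k\|+\tau\|X'_{k-1}\|)$.

The point $b_k$ is the proximal point of $a_k+b_k=(\mathsf N-\mathsf D)X/\alpha$, which depends only on the state. While the state is bounded, so are $b_k$ and the discrete acceleration. Consider interpolated runs that start in $\mathcal U$. By the Arzelà–Ascoli theorem and the maximal monotonicity of $\partial h_\varepsilon$, they have subsequences that converge to solutions of (3) as $q\to0$, uniformly until they leave a given ball. Solutions of (3) from $\mathcal U$ are uniformly bounded because their energy decreases. The convergence therefore holds on all of $[0,T_{\max}]$.

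Hence, for small $q$, every run of (5) from $\mathcal U$ reaches $J\mathcal U$ after a number of steps that is at least $(1-2\eta)\log(1/\varepsilon)/\tau$. The recurrence (5) commutes with $J$, so this repeats forever. The root convergence factor of the state is thus at least $e^{-\tau/(1-2\eta)}$.

This factor is also at most $r$, because $\|a_k\|\le\|x_k\|$ and $\mathsf D$ has no root in $|w|<1/r$. It follows that $\gamma\ge3(1-2\eta)\Gamma$. Then (4) gives $\alpha\ge(2-6\eta)\Gamma^2$, which contradicts $\limsup\alpha\le2$ for small $\eta$. ∎

## 4 Memory two: a faster method in every dimension

### 4.1 The method

Let $p_k:=x_k-\nabla f(x_k)$. The extrapolation $(p_k-\rho p_{k-1})/(1-\rho)$ cancels any error of the form $\rho^kv$ with a fixed vector $v$. Algorithm 1 stores a moving average $y_k$ of these extrapolations and pulls the output $z_k$ of TMM towards it. For $\delta=0$, it reduces to TMM.

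> **Algorithm 1** (TMM with averaged extrapolation).
> Given $\delta\in[0,1]$ and any $p_{-1},y_0,z_0\in\mathbb R^d$, repeat for $k\ge0$:
>
> 1. $x_k\leftarrow(\rho\,p_{k-1}+2s\,z_k)/(1+s)$
> 2. $p_k\leftarrow x_k-\nabla f(x_k)$
> 3. $y_{k+1}\leftarrow\rho^2y_k+(1+\rho)(p_k-\rho\,p_{k-1})$
> 4. $\tilde z_{k+1}\leftarrow\rho z_k+s\,x_k-\nabla f(x_k)/s$
> 5. $z_{k+1}\leftarrow(1-\delta s)\,\tilde z_{k+1}+\delta s\,y_{k+1}$

The state is $(p_{k-1},y_k,z_k)$, so the method has memory two.

**Theorem 4.1 (memory two).** *There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $q\le1/4$ and $\delta=e^{-3C_0d}$. For every $f\in\mathcal F_{q,1}(\mathbb R^d)$ and every $k\ge0$, Algorithm 1 satisfies*

$$
\|x_k-x_\star\|\le C_q\Bigl(1-\bigl(1+e^{-4C_0d}\bigr)\sqrt q\Bigr)^k\max_{v\in\{p_{-1},y_0,z_0\}}\|v-x_\star\|,
$$

*where $C_q$ depends only on $q$. In particular, $\underline\Gamma_{d,2}\ge1+e^{-4C_0d}$.*

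### 4.2 Worst-case guarantee

The method commutes with translations, so we take $x_\star=0$. Then $b_k=p_k$, and the updates give

$$
a_k=s(\rho z_k-\tilde z_{k+1}),\qquad p_k-\rho^2p_{k-1}=s(\rho z_k+\tilde z_{k+1}).
$$

Taking the inner product of these identities and applying Lemma 2.1(ii) yields the potential inequality of [16]:

$$
\|\tilde z_{k+1}\|^2+H_k+(1-\rho^2)S_k\le\rho^2\bigl(\|z_k\|^2+H_{k-1}\bigr)\qquad(k\ge1).
$$

Fix any index $k_0\ge1$ and relabel it as $0$. We remove the factor $\rho^k$ by setting

$$
(Z_k,\tilde Z_k,Y_k,P_k):=\rho^{-k}(z_k,\tilde z_k,y_k,p_{k-1}),\qquad \hat H_k:=\rho^{-2k}H_{k-1},\qquad \hat S_k:=\rho^{-2k-2}S_k.
$$

Let $V_k:=\|Z_k\|^2+\hat H_k$ and $\bar P_k:=P_k-Y_k/(1+\rho)$. Then $\|\tilde Z_{k+1}\|^2\le V_k$, and

$$
P_{k+1}=\rho P_k+s(Z_k+\tilde Z_{k+1}),\qquad \bar P_{k+1}=\rho\bar P_k+sP_k, \tag{6}
$$

$$
V_{k+1}\le V_k-s\hat S_k-\delta s\|\tilde Z_{k+1}\|^2+\delta s\|Y_{k+1}\|^2, \tag{7}
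$$

$$
\langle Z_j-\tilde Z_{j+1},P_k\rangle\le s\bigl(\rho^{k-j-1}\hat H_k+\rho^{j+1-k}\hat S_j\bigr). \tag{8}
$$

Inequality (7) uses the convexity of $\|\cdot\|^2$ in line 5. Inequality (8) is Lemma 2.1(ii), and it is an equality for $k=j+1$.

By (7), the method gains when the slacks $\hat S_k$ are large. When they are small, (8) makes distant vectors $Y_k$ nearly orthogonal. In $\mathbb R^d$, most of these vectors must then be short, and the pull gains instead.

**Lemma 4.2 (one window).** *Let $T:=C_0d$ with $C_0$ large enough, $W:=\lceil T/s\rceil$ and $\delta:=e^{-3T}$. Let $\mathcal N_k:=\max\{V_k^{1/2},\|P_k\|/4,\|\bar P_k\|/5\}$. If $s\le1/2$, then $\mathcal N_k\le\sqrt2\,\mathcal N_0$ for $k\le W$, and $\mathcal N_W\le\sqrt{1-\delta}\,\mathcal N_0$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.1.* We have $\|x_k\|\le4\rho^k\mathcal N_k$. For $k_0=1$, Lemma 2.1(ii) bounds $\mathcal N_0$ by a multiple of the initial error that depends only on $q$. Applying Lemma 4.2 to consecutive windows gives the rate

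$$
\rho(1-\delta)^{1/(2W)}\le1-s-\frac{\delta s}{8T}\le1-(1+e^{-4T})s.\qquad∎
$$

## 5 Arbitrary memory

**Theorem 5.1 (arbitrary memory).** *For every $d\ge1$, $\overline\Gamma_{d,\infty}\le1+Ce^{-c\sqrt d}$.*

### 5.1 A budget for the phase

For $\zeta>0$, let

$$
K_\zeta(\theta):=\frac1\pi\,\frac{\sin\theta}{\cosh\zeta-\cos\theta}=\frac2\pi\sum_{l\ge1}e^{-l\zeta}\sin l\theta,\qquad \ell(\zeta):=\pi\int_0^\pi K_\zeta=2\log\coth\frac\zeta2.
$$

On $[0,\pi]$, this kernel is nonnegative and decreases with $\zeta$. By Lemma 2.2, $\log G$ has a real power series with no constant term. For admissible $\lambda$, integrating this series term by term gives the Bode-type identity

$$
\int_0^\pi\varphi_\lambda K_\zeta=\ell(\zeta)-\log G(e^{-\zeta}/\lambda). \tag{9}
$$

For $\lambda=e^{-\sigma}<1$ and $\zeta=\sigma$, the value $G(1)=1/q$ yields

$$
0\le\int_0^\pi\varphi_\lambda K_\sigma\le\log4-2\log\frac{1-\lambda}{s}. \tag{10}
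$$

This already gives the classical bound $1-r\le2s$. We show that the high frequencies and the low frequencies each use up almost $\log2$ of the budget (10). The first claim comes from growing spirals, and the second from decaying ones.

**Lemma 5.2 (high frequencies).** *Let $\eta>0$ be small, let $e^\eta$ be admissible, and let $d\ge C\log(1/\eta)$. If $\int_0^\pi\varphi_{e^\eta}K_\eta\le4$, then*

$$
\int_0^\pi\varphi_{e^\eta}K_{\sqrt\eta}\ge\log2-C\eta^c.
$$

*Proof.* See Appendix C.1. ∎

**Lemma 5.3 (low frequencies).** *Let $d\ge C$ and $k(x):=\frac2\pi\frac{x}{1+x^2}$. There is $X>0$, depending only on $d$, such that every admissible $\lambda=e^{-\sigma}$ with $0<\sigma X\le\pi$ satisfies*

$$
\int_0^X\varphi_\lambda(\sigma x)\,k(x)\,dx\ge\log2-Ce^{-c\sqrt d}.
$$

*Proof.* See Appendices C.2 and C.3. ∎

### 5.2 Proof of Theorem 5.1

By (10), we may assume that $d$ is large. Consider a sequence $q\to0$ and methods with $r<\rho$. Choose an admissible $\lambda=e^{-\sigma}\le\rho$ with $\lambda-r\le q$. By (10), $\sigma\to0$ and $\int\varphi_\lambda K_\sigma\le\log4$.

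Choose $\eta\in[e^{-cd},2e^{-cd}]$, with $c$ small, such that $e^\eta$ is admissible. For small $q$, we have $\sigma\le\eta$. Applying (9) twice and using $|\ell'(\zeta)|\le2/\zeta$ gives

$$
\int_0^\pi\varphi_{e^\eta}K_\zeta\le\int_0^\pi\varphi_\lambda K_{\zeta+\eta+\sigma}+2\log\Bigl(1+\frac{2\eta}\zeta\Bigr). \tag{11}
$$

For $\zeta=\eta$, the right-hand side is at most $\log4+2\log3<4$, so Lemma 5.2 applies. Now take $\zeta=\sqrt\eta$. The kernel $K_{\zeta+\eta+\sigma}$ is at most $K_\sigma$, and it stays bounded as $q\to0$. Lemma 5.2 and (11) therefore give

$$
\int_{\sigma X}^\pi\varphi_\lambda K_\sigma\ge\log2-Ce^{-cd}-o(1).
$$

Since $\sigma K_\sigma(\sigma x)\to k(x)$ uniformly on $[0,X]$, Lemma 5.3 gives

$$
\int_0^{\sigma X}\varphi_\lambda K_\sigma\ge\log2-Ce^{-c\sqrt d}-o(1).
$$

Adding these bounds and comparing with (10) yields $2\log((1-\lambda)/s)\le Ce^{-c\sqrt d}+o(1)$. None of the error terms depends on the method or its memory. ∎

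## Appendix A. Proof of Lemma 3.2

*The function.* Write $X=(x,u)$. Let $X^{(n)}:=x$ for even $n$ and $X^{(n)}:=u$ for odd $n$. Define

$$
h_\varepsilon:=\sum_{n\in\mathbb Z}h^{(n)},\qquad h^{(n)}(X):=\bigl(\kappa\varepsilon^n|X^{(n)}|-\varepsilon^{n+1}X^{(n+1)}-D\varepsilon^{2n+2}\bigr)_+.
$$

On a bounded set, only finitely many terms with $n<0$ are nonzero, so $h_\varepsilon$ is finite. Moreover, $h^{(n)}\circ J=\varepsilon^2h^{(n-1)}$.

Let $p:=\frac32+i\sqrt{\beta-9/4}$, $\zeta_x:=x'+\bar px$ and $\zeta_u:=u'+\bar pu$. Thus $\zeta_x'+p\zeta_x=x''+3x'+\beta x$. Set

$$
\mathcal U:=\Bigl\{|\zeta_x|\le4,\quad KD\le\tfrac12u'^2+\kappa|u|/\varepsilon\le3KD\Bigr\}.
$$

We choose $\beta$ first, then a large time $t_+$, then a large $K>3$ and a small $\kappa\le1$, then a large $D\ge100$, and finally a small $\varepsilon$. Terms such as $O(\varepsilon)$ may depend on the earlier constants.

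*The equations.* The energy $\frac12\|X'\|^2+\frac\beta2\|X\|^2+h_\varepsilon(X)$ is $O(1)$ on $\mathcal U$ and does not increase. It bounds $h^{(-1)}$, so $u=O(\varepsilon)$ at all times. While $|x|<3$, the terms with $n\le-2$ vanish, and (3) reads

$$
x''+3x'+\beta x=\vartheta-\kappa\vartheta_0\operatorname{sgn}x+F_x,\qquad
u''+3u'+\beta u=-\frac\kappa\varepsilon\vartheta\operatorname{sgn}u+F_u.
$$

Here $\vartheta,\vartheta_0\in[0,1]$ are subgradients of the positive parts in $h^{(-1)}$ and $h^{(0)}$. The remainders satisfy $|F_x|\le4\varepsilon^2$ and $|F_u|\le3\varepsilon$. The force on $x$ is at most $3$ in absolute value. Hence $|\zeta_x|\le4$, $|x|\le2$ and $|x'|\le7$ at all times.

*Step 1: $u$ releases $x$.* Let $E:=(\frac12u'^2+h^{(-1)})/D$, which starts in $[K-2,3K]$. The chain rule gives $DE'=-3u'^2-\vartheta x'+O(\varepsilon)$. On a fixed time interval and for large $D$, $E$ thus stays in a compact subinterval of $(0,\infty)$.

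Consider the motion between two consecutive zeros of $u$, and let $v:=\sqrt{2DE}$. This passage lasts $O(\varepsilon)$. Up to relative errors $O(\varepsilon)$, it has two parts:

- the time $2\varepsilon(D+x)/(\kappa v)$, spent with $\vartheta=0$ and speed $v$;
- the time $2\varepsilon v/\kappa$, spent with $\vartheta=1$, constant acceleration and mean squared speed $v^2/3$.

This leads to the averaged equation

$$
\bar E'=-6\bar E\bigl(1-\tfrac23\bar\vartheta\bigr),\qquad \bar\vartheta:=\frac{2\bar E}{1+2\bar E},\qquad \bar E(0)=1.
$$

Its solution tends to $\infty$ as $t\to-\infty$ and is $O(e^{-6t})$ as $t\to\infty$. Shift time so that the trajectory starts at the time $t_-$ with $\bar E(t_-)=E(t_-)$. This time lies in a compact interval determined by $K$, and it tends to $-\infty$ as $K\to\infty$.

Now sum over the passages and apply Gronwall's inequality. As $\varepsilon\to0$ and then $D\to\infty$, we obtain $E\to\bar E$ uniformly and $\vartheta\to\bar\vartheta$ weakly on $[t_-,t_+]$. The convergence is uniform over the solutions that start in $\mathcal U$.

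The function $\Theta(p):=\int_{\mathbb R}e^{pt}\bar\vartheta(t)\,dt$ is analytic for $0<\operatorname{Re}p<6$ and positive for real $p$. We can therefore choose $\beta\ge9$ with $\Theta(p)\ne0$. Variation of constants gives

$$
\bigl|e^{pt_+}\zeta_x(t_+)-\Theta(p)\bigr|\le C\bigl(e^{-9t_+/2}+e^{3t_-/2}+\kappa e^{3t_+/2}\bigr)+o(1).
$$

With our order of choices, it follows that

$$
|\zeta_x(t_+)|\ge\tfrac12|\Theta(p)|e^{-3t_+/2},\qquad E(t_+)\le Ce^{-6t_+}. \tag{12}
$$

From now on, time is measured from $t_+$. Let $T_0:=(1-\eta)\log(1/\varepsilon)$ and $T_1:=2\log(1/\varepsilon)$.

*Step 2: $u$ decays quickly.* Let $U:=\frac12|\zeta_u|^2+h^{(-1)}$, so that $U(0)\le CDe^{-6t_+}<D/3$. Differentiating gives

$$
U'=-3U+\tfrac32h^{(-1)}-\vartheta\bigl(\tfrac32(D+x)+x'\bigr)+F_u\operatorname{Re}\zeta_u.
$$

We have $h^{(-1)}\le\vartheta U$ and $|F_u\zeta_u|\le U/2+9\varepsilon^2$. While $U\le D/3$, this implies $U'\le-\frac52U-\frac D2\vartheta+9\varepsilon^2$. The bound $U\le D/3$ therefore persists, and

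$$
U(t)\le U(0)e^{-5t/2}+4\varepsilon^2,\qquad \int_0^te^{2\tau}\vartheta\,d\tau\le Ce^{-6t_+}+\frac{9\varepsilon^2e^{2t}}D. \tag{13}
$$

In particular, $|\zeta_u|<4\varepsilon$ for $t\ge T_0$.

*Step 3: $x$ decays slowly.* Let $V:=\frac12(x'+2x)^2+\frac{\beta-2}2x^2+h^{(0)}$. Then

$$
V'=-2V-(\beta-2)x^2+(x'+2x)\vartheta+e, \tag{14}
$$

where $e:=F_x(x'+2x)-\vartheta_0\bigl(2D\varepsilon^2+\varepsilon(u'+2u)\bigr)$. By (13), $|e|\le4D\varepsilon^2+O(\varepsilon e^{-5t/4})$.

Set $\delta:=\varepsilon^{1-\eta/2}$, $Y:=\sqrt{2V+\delta^2}$ and $g:=(\beta-2)x^2/Y^2\in[0,1]$. Then

$$
|Y'+(1+g)Y|\le\vartheta+\delta+|e|/\delta,\qquad \int_0^{T_0}e^t\bigl(\delta+|e|/\delta\bigr)\,dt=O(\varepsilon^{\eta/2}).
$$

With (13), this first gives $Y=O(e^{-t})$ on $[0,T_0]$. Since $\kappa|x|\le V+O(\varepsilon^2)\le Y^2$, we get $g=O(e^{-2t})$. The integrating factor $I(t):=\exp\int_0^t(1+g)$ is thus both at most $e^{2t}$ and $O(e^t)$. Hence

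$$
I(T_0)Y(T_0)\ge Y(0)-Ce^{-6t_+}-o(1).
$$

By (12), the right-hand side is bounded below by a positive constant when $t_+$ is large. Consequently $V(T_0)/\varepsilon^2\to\infty$. The quantity $\mathcal E:=\frac12x'^2+\kappa|x|$ then exceeds $2KD\varepsilon^2$ at time $T_0$.

On the other hand, (13), (14) and $|x'+2x|\le11$ give $V(T_1)\le3D\varepsilon^2$. Hence $\mathcal E(T_1)\le6D\varepsilon^2<2KD\varepsilon^2$. At some time in $[T_0,T_1]$, we therefore have $\mathcal E=2KD\varepsilon^2$ and $|\zeta_u|<4\varepsilon$. Such a state is interior to $J\mathcal U$. ∎

## Appendix B. Proof of Lemma 4.2

Replacing $f$ by $f(t\,\cdot)/t^2$ rescales the trajectory, so it suffices to prove the bounds when $\mathcal N_0\le1$, with $1$ in place of $\mathcal N_0$.

*A priori bounds.* For large $T$, induction on $k\le W$ with (6) and (7) gives

$$
V_k\le1+324\,\delta sk\le2,\qquad \|P_k\|\le3+\rho^k,\qquad \|\bar P_k\|\le4+\rho^k,\qquad \|Y_k\|\le18.
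$$

In particular, $\|Z_k-\tilde Z_k\|\le C\delta s$. Since $\rho^W\le e^{-T}$, it only remains to prove $V_W\le1-\delta$.

Suppose that $V_W>1-\delta$. Then (7) gives $V_k\ge1/2$ for all $k\le W$, and $s\sum_{j<W}\hat S_j\le C\delta T$. As $\rho^{-W}\le e^{2T+1}$, we obtain

$$
\rho^{-W}s\sum_{j<W}\hat S_j\le C. \tag{15}
$$

*The vectors $Y_k$ are nearly orthogonal.* Fix $k\le W$, and consider the bounded sequence $\langle Z_j,P_k\rangle$, $0\le j\le k$. By (8) and (15), its decrements add up to at most $C$. Its total variation is therefore at most $C$, and the same holds for $\langle\tilde Z_j,P_k\rangle$.

Let $Q_j:=(P_{j+1}-P_j)/s=Z_j+\tilde Z_{j+1}-P_j$, so that $\|Q_j\|\le7$. We have

$$
Q_j=\rho Q_{j-1}+(Z_j-Z_{j-1})+(\tilde Z_{j+1}-\tilde Z_j),\qquad Y_{j+1}=\rho Y_j+(1+\rho)sQ_j.
$$

A scalar recurrence $v_j=\rho v_{j-1}+u_j$ satisfies $s\sum|v_j|\le|v_0|+\sum|u_j|$. Applying this twice gives $s\sum_{j\le k}|\langle Y_j,P_k\rangle|\le C$. Since $k$ was arbitrary,

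$$
s\sum_{j\le k}|\langle Y_j,P_i\rangle|\le C\bigl(1+s(k-i)\bigr)\qquad(i\le k\le W).
$$

By (6), $Y_k=(1+\rho)\bigl(P_k-\rho^k\bar P_0-s\sum_{i<k}\rho^{k-1-i}P_i\bigr)$. Substituting this expression gives $s\sum_{j\le k}|\langle Y_j,Y_k\rangle|\le C$.

The matrix $(s\langle Y_j,Y_k\rangle)_{j,k\le W}$ thus has squared Frobenius norm at most $CT$. Its rank is at most $d$, so its trace satisfies

$$
s\sum_{k\le W}\|Y_k\|^2\le C\sqrt{dT}. \tag{16}
$$

*The vectors $\tilde Z_k$ are not short.* The equality case of (8) and summation by parts give

$$
s\sum_{k=1}^W\hat H_k\le\sum_{k<W}\langle Z_k-\tilde Z_{k+1},P_{k+1}\rangle\le C+s\sum_{k<W}\langle Z_k,Q_k\rangle.
$$

Hence $T/2\le s\sum_{k=1}^WV_k\le C+Cs\sum_{k=1}^W\|\tilde Z_k\|$. For large $T$, the Cauchy–Schwarz inequality gives $s\sum_{k=1}^W\|\tilde Z_k\|^2\ge cT$.

Summing (7) and using (16), we find $V_W\le1-\delta(cT-C\sqrt{dT})$. For large $C_0$, this is at most $1-\delta$, a contradiction. ∎

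## Appendix C. Proofs for Section 5

We use Carathéodory's theorem in the following form. Given $n$ bounded Borel functions and a probability measure, some probability measure with at most $n+1$ atoms gives them the same integrals.

### C.1 Proof of Lemma 5.2

Write $\varphi:=\varphi_{e^\eta}$. Let $\Lambda\ge4$ be a large absolute constant, and let $\delta:=1/(10\Lambda^2)$. Partition $\{1,\dots,\lceil2/\eta\rceil\}$ into at most $C\log(1/\eta)$ classes. The $i$th class has the least element $l_i$ and is contained in $[l_i,(1+\delta)l_i]$. We add one index $i=\infty$, with $l_\infty:=\lceil2/\eta\rceil$.

*A pointwise bound.* On the compact set $\{\varphi\le\pi/2\}$, define

$$
F(v,\theta):=v\bigl(v\cos\varphi(\theta)-\sqrt{1-v^2}\sin\varphi(\theta)\bigr).
$$

Let $F_i(\theta)$ be the minimum of $F(|\sin(l\theta/2)|,\theta)$ over the $i$th class, and let $F_\infty(\theta):=F(1/2,\theta)$. For $l$ in the $i$th class,

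$$
2F_i\le\cos\varphi-\cos(\pm l\theta+\varphi),\qquad 2F_\infty\le\cos\varphi-\tfrac12.
$$

Suppose that a probability measure $\omega$ on this set satisfies $\int F_i\,d\omega\ge0$ for every $i$. We may take it to have at most $d/2$ atoms. Then $R_\omega(0)\ge1/2$, and $R_\omega(l)\le R_\omega(0)$ for $|l|\le2/\eta$. For larger $|l|$, we have $R_\omega(l)\le1\le R_\omega(0)\cosh(\eta l)$. Thus (2) holds with $H=S$, contrary to Lemma 2.3.

By separation, there are weights $\mu_i\ge0$ with sum one such that $\sum\mu_iF_i<0$ on $\{\varphi\le\pi/2\}$. Let $v_i(\theta)$ be a value $|\sin(l\theta/2)|$ that attains $F_i(\theta)$. Outside this set, take $l=l_i$. Set $v_\infty:=1/2$. The concavity of $\sqrt{1-v^2}$ gives, on all of $[0,\pi]$,

$$
\varphi\ge\arcsin v,\qquad v:=\frac{\sum\mu_iv_i^2}{\sum\mu_iv_i}\ge\sum\mu_iv_i, \tag{17}
$$

with the convention $0/0=0$. We also need the estimate

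$$
\int_{1/t}^{\Lambda/t}v_i^2\,\frac{d\theta}\theta\ge\frac14\log\Lambda-1\qquad(\Lambda\le t\le l_i<\Lambda t). \tag{18}
$$

This is clear for $i=\infty$. For the other indices, $v_i^2\ge\sin^2(l_i\theta/2)-1/10$ on the range of integration, and $|\int_a^b(\cos y)\,dy/y|\le2$ for $1\le a\le b$.

*Long lags have little weight.* Let $\bar\mu(t):=\sum_{l_i\ge t}\mu_i$ and $\gamma:=1/\log_2\Lambda\le1/2$. Let $t\ge1$ maximize $t^\gamma\bar\mu(t)$, and suppose that $t\ge\Lambda$. The indices with $t\le l_i<\Lambda t$ then carry a weight of at least $\bar\mu(t)/2$. For $\theta\in[1/t,\Lambda/t]$,

$$
\sum\mu_iv_i\le\sum\mu_i\min(1,l_i\theta)=\theta\int_0^{1/\theta}\bar\mu\le\frac{(t\theta)^\gamma}{1-\gamma}\,\bar\mu(t)\le4\bar\mu(t).
$$

By (17) and (18), $\int_{1/t}^{\Lambda/t}\varphi\,d\theta/\theta\ge\frac18(\frac14\log\Lambda-1)$. This range lies in $[\eta/3,1]$, where $K_\eta\ge c/\theta$. For large $\Lambda$, this contradicts $\int\varphi K_\eta\le4$. Hence $t<\Lambda$, and $\bar\mu(t')\le2(t')^{-\gamma}$ for every $t'\ge1$.

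*Conclusion.* Each finite index $i$ satisfies

$$
\frac1\pi\int_0^\pi\frac{v_i(\theta)}{\sin(\theta/2)}\,d\theta\ge1. \tag{19}
$$

For a singleton class $\{l\}$, the integrand is the modulus of $1+z+\dots+z^{l-1}$ on the unit circle, so its mean is at least one. Any other class has $l_i\ge1/\delta\ge\Lambda$, and (19) follows from (18) with $t=l_i$ when $\Lambda$ is large.

Let $t_0:=\eta^{-1/4}$. Bounding $\arcsin$ below by its tangent at $\sin(\theta/2)$ in (17) gives

$$
\varphi\cot\frac\theta2\ge\frac\theta2\cot\frac\theta2-1+\sum_{l_i<t_0}\frac{\mu_iv_i}{\sin(\theta/2)}.
$$

The right-hand side is at most $Ct_0$ in absolute value. The mean of $\frac\theta2\cot\frac\theta2$ over $[0,\pi]$ is $\log2$. By (19), the mean of the right-hand side is thus at least $\log2-\bar\mu(t_0)$.

Finally, $\pi K_\zeta=g\cot(\theta/2)$, where $g:=(1-\cos\theta)/(\cosh\zeta-\cos\theta)\in[0,1]$ and $\int_0^\pi(1-g)\le\pi\zeta/2$. With $\zeta=\sqrt\eta$, we conclude that

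$$
\int_0^\pi\varphi K_{\sqrt\eta}\ge\log2-2t_0^{-\gamma}-Ct_0\sqrt\eta.\qquad∎
$$

### C.2 A multiplier on a few narrow bands

**Lemma C.1.** *Let $\lambda=e^{-\sigma}<1$ be admissible. Let $\Omega\subset[0,\pi]$ be a union of $n$ closed intervals of length $\sigma$. Let $m\ge2$ be even, with $4nm+2\le d$. Then there are a continuous function $\psi:(0,\infty)\to[0,\pi]$ and a summable sequence $c_l\ge0$ such that $\varphi_\lambda\ge\psi-\pi2^{-m}$ on $\Omega\setminus\{0\}$ and, for all $\theta>0$,*

$$
\psi(\theta)\ge\arctan\frac\sigma\theta+\sum_{l\ge1}c_l\sin l\theta, \tag{20}
$$

$$
\psi(\theta)\ge\arctan\frac\sigma\theta+\sum_{l\ge1}c_l(1-\lambda^{2l})\sin l\theta. \tag{21}
$$

*Proof.* Write $\varphi:=\varphi_\lambda$, $\epsilon:=2^{-m}$ and $\Delta_l:=\lambda^l+\lambda^{-l}-2$.

*The multiplier.* Let $\omega$ be a probability measure on $\Omega$. Assign each point of $\Omega$ to one interval. For each interval, with center $\theta_0$, consider the moments of $(\theta-\theta_0)^je^{i\varphi}$, $0\le j<m$, over the points assigned to it. Some $\omega'$ with at most $2nm+1$ atoms has the same moments. By Taylor's formula,

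$$
|R_{\omega'}(l)-R_\omega(l)|\le\frac{2(\sigma l/2)^m}{m!}\le\epsilon\Delta_l\qquad(l\in\mathbb Z).
$$

By Lemma 2.3, no triple $(\omega,H,S)$ with $H,S\ge0$ can therefore satisfy

$$
H+S\le R_\omega(0),\qquad R_\omega(l)+\epsilon\Delta_l\le\lambda^lH+\lambda^{-l}S\quad(l\ne0).
$$

By compactness, finitely many of these constraints are already incompatible. Separation then gives finitely many weights $\mu_l\ge0$, $l\neq0$, with $\sum\mu_l\lambda^{\pm l}\le1$ and

$$
\cos\varphi-\sum\mu_l\cos(\varphi-l\theta)<\epsilon\sum\mu_l\Delta_l\qquad\text{on }\Omega.
$$

After shrinking the weights slightly, we may assume $\sum\mu_l\lambda^{\pm l}<1$. The function $M(z):=1-\sum\mu_lz^l$ then has positive real part for $\lambda\le|z|\le1/\lambda$. Moreover, $\sum\mu_l\Delta_l\le2M(1)\le2\operatorname{Re}M(e^{i\theta})$.

With $A:=\arg M(e^{i\theta})$, we thus have $\cos(\varphi-A)<2\epsilon\cos A$ on $\Omega$. Since $\varphi>0$, this excludes $\varphi\le A$. It follows that $\varphi-A\ge\arccos(2\epsilon)\ge\pi/2-\pi\epsilon$. We set $\psi:=\pi/2+A$.

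*Proof of (20).* Expanding the logarithm gives

$$
-\log M(z)=\text{const}+M_+(z)+\sum_{l\ge1}c_lz^{-l}.
$$

Here $M_+$ collects the positive powers of $z$, and all coefficients are nonnegative. Thus $A=-\operatorname{Im}M_+(e^{i\theta})+\sum c_l\sin l\theta$.

We use the following consequence of the Spitzer–Baxter identity [4, Chapter XVIII.3]. For a nonnegative measure $\nu$ on $\mathbb Z$ with mass less than one, there are $\pi_l\ge0$ with $\sum\pi_l<1$ such that

$$
\exp\Bigl(-\sum_{j\ge1}\frac1j\sum_{l\ge1}\nu^{*j}(l)\,z^l\Bigr)=1-\sum_{l\ge1}\pi_lz^l\qquad(|z|\le1).
$$

Take $\nu(l)=\mu_l\lambda^{-l}$. Then $e^{-M_+(z)}$ is a convex combination of $1$ and of the functions $1-(\lambda z)^l$. At $z=e^{i\theta}$, the argument of each such function has a tangent of absolute value at most $l\theta/(e^{l\sigma}-1)\le\theta/\sigma$. Hence $|\operatorname{Im}M_+(e^{i\theta})|\le\arctan(\theta/\sigma)$, which proves (20).

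*Proof of (21).* The function $\Phi(z):=-M_+(z)+\sum c_l(\lambda^2z)^l$ is analytic for $|z|<1/\lambda$ and continuous up to the boundary. On the boundary circle, $\operatorname{Im}\Phi=\arg M\in(-\pi/2,\pi/2)$. On the real axis, $\operatorname{Im}\Phi=0$. The maximum principle on each half-disc gives

$$
|\operatorname{Im}\Phi(e^{i\theta})|\le\Bigl|\arg\frac{1+\lambda e^{i\theta}}{1-\lambda e^{i\theta}}\Bigr|=\arctan\frac{|\sin\theta|}{\sinh\sigma}\le\arctan\frac\theta\sigma.
$$

Since $A=\operatorname{Im}\Phi(e^{i\theta})+\sum c_l(1-\lambda^{2l})\sin l\theta$, this proves (21). ∎

### C.3 Proof of Lemma 5.3

Let $B$ be the largest even integer with $20B^2+2\le d$. For $Y\ge0$, let $\chi_Y$ be the convolution of the indicator of $[-Y,Y]$ with the standard Gaussian density. We split $k$ into the nonnegative pieces

$$
w_n:=k\,(\chi_{(n+1)B}-\chi_{nB}),\qquad \hat w_n(\tau):=\int_0^\infty w_n(x)\sin\tau x\,dx\qquad(n\ge0).
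$$

*Sine transforms.* We claim that, for all $\tau>0$ and $n\ge1$,

$$
\hat w_0(\tau)\ge c\,e^{-\tau}\min(1,B\tau),\qquad (1-e^{-2\tau})\,|\hat w_n(\tau)|\le\frac C{nB}\,\hat w_0(\tau). \tag{22}
$$

The sine transform of $k$ is $e^{-\tau}$. The convolution theorem therefore gives

$$
e^\tau\int_0^\infty k\chi_Y\sin\tau x\,dx=\int_{\mathbb R}\operatorname{sgn}(\tau-t)\,e^{t-t^2/2-2(t-\tau)_+}\,\frac{\sin Yt}{\pi t}\,dt.
$$

If the exponential is replaced by $1$, the right-hand side becomes $\frac2\pi\operatorname{Si}(Y\tau)$, where $\operatorname{Si}$ is the sine integral. The error is the integral of $(\sin Yt)/\pi$ against

$$
\operatorname{sgn}(\tau-t)\,\frac{e^{t-t^2/2}-1}t+\mathbf 1_{t>\tau}\;e^{t-t^2/2}\,\frac{1-e^{-2(t-\tau)}}{t-\tau}\,\frac{t-\tau}t.
$$

This function vanishes at infinity, and its total variation is bounded uniformly in $\tau$. Hence

$$
\int_0^\infty k\chi_Y\sin\tau x\,dx=e^{-\tau}\Bigl(\frac2\pi\operatorname{Si}(Y\tau)+O(1/Y)\Bigr).
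$$

For large $B$, this proves the first claim in (22) when $B\tau\ge1$. When $B\tau\le1$, use $\sin\tau x\ge\tau x/3$ on $[0,2B]$, and $\sin\tau x\ge-\tau x$ on the Gaussian tail. The second claim follows from the first and from

$$
|\operatorname{Si}((n+1)B\tau)-\operatorname{Si}(nB\tau)|\le\frac Cn\min\Bigl(1,\frac1{B\tau}\Bigr).
$$

*One band at a time.* Let $N:=\lfloor e^{c_1B}\rfloor$ for a small absolute constant $c_1>0$. Set $X:=(N+2)B$ and

$$
I_n:=\int_0^X\bigl(\varphi_\lambda(\sigma x)-\arctan(1/x)\bigr)\,w_n(x)\,dx.
$$

Fix $1\le n\le N$. Apply Lemma C.1, with $m=B$, to

$$
\Omega:=\sigma\bigl([0,2B]\cup[(n-1)B,(n+2)B]\bigr),
$$

which is a union of at most $5B$ intervals of length $\sigma$. The functions $w_0$ and $w_n$ have mass at most $B$, and at most $Ce^{-B^2/2}$ of it lies outside $\Omega/\sigma$. In $I_0$ and $I_n$, we may thus replace $\varphi_\lambda$ by $\psi$ and integrate over $(0,\infty)$, at a loss of at most $\epsilon:=CB2^{-B}$.

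Using (20) for $I_0$, and (21) with (22) for $I_n$, we get

$$
I_0+\epsilon\ge\sum_lc_l\hat w_0(\sigma l)\ge0,\qquad
I_n+\epsilon\ge-\frac C{nB}\sum_lc_l\hat w_0(\sigma l)\ge-\frac C{nB}(I_0+\epsilon).
$$

The coefficients $c_l$ depend on $n$, but they no longer appear in the last bound. Summing over $n$ gives

$$
\sum_{n=0}^NI_n\ge(I_0+\epsilon)\Bigl(1-\frac{C(1+\log N)}B\Bigr)-(N+1)\epsilon\ge-Ce^{-cB},
$$

provided that $c_1$ is small and $B$ is large.

Finally, $\sum_{n\le N}w_n=k\chi_{(N+1)B}\le k$, and $\chi_{(N+1)B}\ge1-Ce^{-B^2/2}$ on $[0,NB]$. Moreover,

$$
\int_0^\infty k(x)\arctan\frac1x\,dx=\frac2\pi\int_0^{\pi/2}t\cot t\,dt=\log2,
$$

and the range $x>NB$ contributes at most $C/(NB)$ to this integral. Since $\varphi_\lambda>0$, we conclude that $\int_0^X\varphi_\lambda(\sigma x)k(x)\,dx\ge\log2-Ce^{-cB}$. As $B\ge c\sqrt d$, this proves the lemma. ∎
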